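# Inferring the Graph of a Random Regular Network from a Single Probe under Partial Observability and Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Networked Dynamical System (NDS), latent nodes and spatially colored noise can imitate links. A known remedy is to excite every node strongly. We show that one recorded probe is enough on a random regular network of fixed degree with known Laplacian weights. The probe may enter at a single node, which may be latent and unknown. With high probability, a statistic of two time series and the probe decides whether the two nodes are linked, for all pairs at once and for any noise covariance. The number of samples is polynomial in the network size and the noise-to-probe ratio. If the covariance may depend on the graph and the observed nodes, no passive method has such a guarantee. If it is fixed, nonsingular and of constant diagonal, and a random constant fraction of the nodes is observed, the observed graph can be recovered exactly in polynomial time with no probe.

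**Index Terms.** Network inference, partial observability, colored noise, interventions, random regular graphs.

## 1. Introduction

Structure identification asks which observed units of a large system interact directly. Two time series can be dependent because of a link, a latent path, or correlated noise. An estimator must separate these causes while seeing only part of the system.

For linear NDS with isotropic noise, there are consistent estimators under partial observability [3, 4, 5]. Other results use independent non-Gaussian noise [6], structured correlations [7], or observed nodes without latent parents [8]. Santos, Rente, Seabra and Moura [1, 2] allow latent nodes together with an unknown covariance $\Sigma_x$. They prove structural consistency when the off-diagonal entries of $\Sigma_x$ are nearly equal. For other covariances they propose adding independent noise of large variance at all $N$ nodes, including the latent ones. This leaves open how much intervention is needed.

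Existing work on probing does not settle the question. It measures every node [9], or studies the identifiability of weights on a known graph from exact transfer functions [10, 11]. Arrival times reveal distances to the probes, and distances to polylogarithmically many nodes nearly determine a random regular graph [12]. Distance to a single probe, however, sorts the nodes into only $O(\log N)$ classes.

For random regular networks with known Laplacian weights, we show that the number of recorded probes needed for recovery from polynomially many samples, under worst-case colored noise, is exactly one. We also remove the flatness condition of [1] from passive inference, provided that $\Sigma_x$ does not depend on the graph and that one full neighborhood is observed and can be identified. Unlike [1], we do not treat arbitrary graphs or weights.

The method converts each node's response into a wave and correlates the late parts, or *codas*, of two such waves. This idea comes from acoustics and seismology [13, 14], with a semiclassical theory in [15]. We prove that one source and $O(\log N)$ lags suffice for all pairs of a random regular graph. The proof borrows Chebyshev wave propagation [16], tangle-free path counting [18], and the idea of resampling the boundary of a ball [19].

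## 2. Problem Formulation

Fix $d\ge3$ and put $q=d-1$. Let $G$ denote a uniformly random simple $d$-regular graph on $N$ nodes, and also its adjacency matrix. The Laplacian rule gives
$$A=\alpha I+wG,\qquad \alpha\ge0,\quad w>0,\quad \rho=\alpha+dw<1 .$$
The numbers $N,d,\alpha,w$ are known, and only $N$ grows. "W.h.p." means with probability tending to one. The data come from the stationary solution of
$$\mathbf y(n+1)=A\mathbf y(n)+\mathbf x(n+1)+b\,\xi(n+1).\tag{1}$$
Given $G$, the noise $\mathbf x(n)$ is i.i.d. $\mathcal N(0,\Sigma_x)$, where $\Sigma_x$ is unknown and has diagonal entries at most $\sigma^2$. The scalar probe $\xi(n)$ is i.i.d. $\mathcal N(0,1)$, independent of $G$ and $\mathbf x$, and recorded. The pattern $b\in\mathbb R^N$ is deterministic and unknown. The goal is to recover the subgraph $G_S$ on the observed set $S$.

Let $\Pi$ be the orthogonal projection that removes constants. Define polynomials $p_l$ by $p_l(\alpha+2w\sqrt q\cos\theta)=2\cos l\theta$, and put $T_l=p_l(A)\Pi$. Then
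$$T_0=2\Pi,\qquad T_1=G\Pi/\sqrt q,\qquad T_lT_m=T_{l+m}+T_{|l-m|}.\tag{2}$$
The wave $u(l)=T_lb$ defines the energies and features
$$E_i=\sum_{l=L}^{2L-1}u_i(l)^2,\qquad 
\mathcal F_{ij}=\frac{2\sqrt q}{\max(E_i,E_j)}\sum_{l=L}^{2L-1}u_i(l)\,u_j(l+1).\tag{3}$$
By (2), averaging $u_i(l)u_j(l+1)$ over isotropic sources $b$ would give $[T_1+T_{2l+1}]_{ij}$. The task is to replace that average by a short time average for a single source.

## 3. Feasibility under Structured Noise and a Single Probe

**Theorem 3.1 (Error characterization).** *Fix $\eta\in(0,1)$ and a sufficiently large constant $\Lambda\ge\Lambda_0(d,\eta)$. Let $L=\lceil\Lambda\log N\rceil$. For any deterministic $b$ with $\Pi b\ne0$, w.h.p. all $i\neq j$ satisfy $E_i\ge L\|\Pi b\|^2/N$ and*
$$|\mathcal F_{ij}-1|\le\eta\ \text{ if }G_{ij}=1,\qquad |\mathcal F_{ij}|\le\tfrac12+\eta\ \text{ if }G_{ij}=0 .$$

The term $1/2$ comes from enhanced backscattering [22] near large entries of $b$. Equation (17) gives its exact form.

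**Theorem 3.2 (Feasibility with one probe).** *There is $\gamma=\gamma(d,\alpha,w)$ such that, if $\Pi b\neq0$ and*
$$n\ge N^\gamma\,\frac{\sigma^2+\|b\|_\infty^2}{\|\Pi b\|^2},$$
*the algorithm of Section 4 recovers $G_S$ exactly w.h.p. Its decision on $(i,j)$ uses only $y_i$, $y_j$ and $\xi$. Both $\Sigma_x$ and $S$ may depend on $G$.*

For a probe of amplitude $\varepsilon$ at one fixed node, the condition is $n\gtrsim N^\gamma(1+\sigma^2/\varepsilon^2)$.

**Theorem 3.3 (Feasibility without intervention).** *Let $b=0$ and let $\Sigma_x$ be deterministic with constant diagonal $\sigma^2$. In either case below, $G_S$ can be recovered exactly w.h.p., in time polynomial in $N$ and $n$.*

*(a) A fixed node $t$ is observed, its $d$ neighbors are known and observed, $\sigma^2_{\sf gap}=\sigma^2-\max_{i\ne j}[\Sigma_x]_{ij}>0$, and $n\ge N^\gamma\sigma^4/\sigma^4_{\sf gap}$.*

*(b) Each node is observed independently with fixed probability $\nu>0$, $\Sigma_x\succeq\tau^2I$ for a known $\tau>0$, and $n\ge N^\gamma\sigma^4/\tau^4$.*

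*Here $\gamma$ depends only on $d,\alpha,w$, and in (b) also on $\nu$.*

**Theorem 3.4 (Necessity of the probe).** *Let $S$ be a uniformly random edge or a uniformly random non-edge, each with probability $1/2$. For every fixed $\gamma$ there is a covariance $\Sigma_x(G,S)$, with spectrum in $[1/\kappa,\kappa]$ and $\kappa=\kappa(d)$, with the following property. If $n\le N^\gamma$ and $n\|b\|^2=o(N)$, every test of adjacency from $n$ samples errs with probability at least $1/2-o(1)$.*

This includes $b=0$. It also shows that the injected energy $n\|b\|^2$ must grow at least linearly in $N$.

Theorems 3.2 and 3.3 are derived next. Theorems 3.1 and 3.4 are proved in the appendices.

## 4. Feature Based Structure Identification Algorithm

Take $L$ from Theorem 3.1 with $\eta=1/8$. Let $m=\lceil\Lambda'\log N\rceil$ for a large constant $\Lambda'$, and expand
$$p_l(z)\big(1-(z/\rho)^m\big)=\sum_kg_{lk}z^k .$$

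**Algorithm.** Compute
$$\widehat h_i(k)=\frac1n\sum_{s=1}^ny_i(s+k)\xi(s),\qquad \widehat u_i(l)=\sum_kg_{lk}\widehat h_i(k).$$
Insert $\widehat u$ into (3), and declare a link when $\widehat{\mathcal F}_{ij}>3/4$. This uses $n+O(\log N)$ samples.

*Proof of Theorem 3.2.* We have $\mathbb E\widehat h(k)=A^kb$. The factor $I-(A/\rho)^m$ annihilates constants, so $\mathbb E\widehat u(l)=T_l(I-(A/\rho)^m)b$.

By fact (F1) in Appendix A, w.h.p. $\|A\Pi\|\le(1-c)\rho$ and $\|T_l\|\le N^{0.1}$ for $l\le2L$. For large $\Lambda'$, the bias is therefore at most $N^{-2}\|\Pi b\|$. The Chebyshev recursion gives $\sum_k|g_{lk}|\le N^C$.

Put $\bar\sigma^2=\sigma^2+\|b\|_\infty^2$. Since $\|A^ke_i\|_1=\rho^k$, lag-$k$ covariances between nodes are at most $\rho^k\bar\sigma^2/(1-\rho^2)$ in modulus. Those with $\xi$ are at most $\rho^k\bar\sigma$. Isserlis' formula gives $\operatorname{Var}\widehat h_i(k)=O(\bar\sigma^2/n)$.

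By Chebyshev's inequality, w.h.p. all $O(N\log N)$ estimates have error at most $N\bar\sigma/\sqrt n$. With $\gamma=2C+6$, we obtain $|\widehat u_i(l)-u_i(l)|\le2N^{-2}\|\Pi b\|$. Since $E_i\ge L\|\Pi b\|^2/N$, all features change by $o(1)$. Theorem 3.1 completes the proof. ∎

*Proof of Theorem 3.3.* For a node $t$ and a set $D$ of $d$ other nodes, define
$$\xi_{t,D}(s+1)=y_t(s+1)-\alpha y_t(s)-w\sum_{k\in D}y_k(s).$$

(a) If $D$ is the neighborhood $\partial t$, then $\xi_{t,D}=x_t$. Moreover, $\mathbb E[\mathbf y(s+k)x_t(s)]=A^k\Sigma_xe_t$. The vector $\Sigma_xe_t$ is deterministic and satisfies $\|\Pi\Sigma_xe_t\|\ge\sigma^2_{\sf gap}/\sqrt2$. The preceding proof applies with $x_t$ in place of $\xi$ and variances $O(\sigma^4/n)$.

(b) We first find an observed neighborhood. With $v=\mathbf 1_{\partial t}-\mathbf 1_D$ and $R_0=\operatorname{Cov}\mathbf y(0)\succeq\tau^2I$,
$$\operatorname{Cov}\big(\xi_{t,D}(s+1),y_j(s-k)\big)=w\,[R_0A^kv]_j\qquad(k\ge0).\tag{4}$$
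This vanishes if $D=\partial t$. Otherwise $v\perp\mathbf 1$, $\|v\|^2\ge2$ and $\|v\|_1\le2d$.

In that case, let $Y$ have columns $T_lv$ for $L\le l<2L$. By (2) and (6) below, $Y^\top Y$ has trace at least $3L$ and norm at most some $B=B(d)$. Hence $Y$ has at least $2L/B$ singular values of size at least $1$, and $R_0Y$ has as many of size at least $\tau^2$.

It follows that at least $2L/B$ rows of $R_0Y$ have norm at least $\tau^2/\sqrt N$, because the remaining rows have Frobenius norm below $\tau^2$. For large $\Lambda$, the set $S$ misses all these rows with probability at most $N^{-d-2}$. A union bound shows that w.h.p., for every false $(t,D)$, some covariance (4) with $j\in S$ and $k\le2L$ has modulus at least $\tau^2N^{-C}$.

All these covariances are estimated within $O(N^2\sigma^2/\sqrt n)$ w.h.p. Thresholding thus identifies the nodes that are observed together with all their neighbors. Apply (a) to the first such node, noting that $\sigma_{\sf gap}^2\ge\tau^2$.

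Its label exceeds $J$ with probability at most $(1-\nu^{d+1})^{J/(d^2+1)}$, since that many of the first $J$ nodes have disjoint closed neighborhoods. For fixed $J$, the conclusion of (a) holds w.h.p. for all $t\le J$. Now let $J\to\infty$. ∎

## 5. Concluding Remarks

On random regular networks with known Laplacian weights, one recorded probe overcomes every spatial noise correlation and every pattern of latent nodes. For noise that does not depend on the graph, the innovation of one fully observed neighborhood can replace the probe.

The exponent $\gamma$ is large and has not been optimized, and no practical sample size is claimed. The optimal exponent, unknown weights and irregular graphs remain open.

## Appendix A. Dispersion of Waves

We use the configuration model, in which a uniform perfect matching pairs $dN$ half-edges. The graph is simple with probability bounded below, and is then uniform, so w.h.p. statements transfer.

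All lags are $O(\log N)$. We write $U\prec U'$, or $U=O_\prec(U')$, if for each fixed $\epsilon>0$, w.h.p. $|U|\le N^\epsilon U'$ simultaneously over all indices. "Walk" always means non-backtracking walk. We use two published facts about this model.

**(F1)** For each $\epsilon>0$, w.h.p. $\|G\Pi\|\le2\sqrt q+\epsilon$ [17, 18].

**(F2)** W.h.p. every ball of radius $R=\lfloor0.1\log_qN\rfloor$ contains at most one cycle [18].

In a graph with at most one cycle, two vertices are joined by at most two walks of any given length.

Let $M$ be the matching matrix and $P$ the incidence matrix of vertices and half-edges. Put
$$K=\frac{P^\top P-I}{\sqrt q},\qquad \underline M=M-\frac{\mathbf{11}^\top}{dN},\qquad W_l=\underline M(K\underline M)^{l-1},\qquad V_l=\frac{PW_lP^\top}{\sqrt q},$$
and $V_0=\Pi$. Thus $V_l$ is $q^{-l/2}$ times the matrix counting walks of length $l$, multiplied by $\Pi$. The recursion for walk counts gives
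$$\sum_lV_lz^l=(1-z^2/q)\big((1+z^2)I-zG/\sqrt q\big)^{-1}\Pi .$$
Comparing with the Chebyshev generating function,
$$T_l=V_l-(q-1)\sum_{1\le k\le l/2}q^{-k}V_{l-2k}\qquad(l\ge1).\tag{5}$$

By (F1), $\|T_l\|,\|V_l\|\prec1$. Expanding one factor $K$ gives
$$\|PW_l\|\le C\|V_{l-1}\|+q^{-1/2}\|PW_{l-1}\|,\qquad \|W_l\|\le C\|PW_{l-1}\|+q^{-1/2}\|W_{l-1}\|,$$
so also $\|W_l\|\prec1$.

**Lemma A.1.** *For $1\le l=O(\log N)$, we have $W_l(e,f)\prec N^{-1/2}+q^{-l/6}$ and $\operatorname{tr}V_l\prec N^{1/4}$.*

*Proof.* **Removing tangles.** A *path* is a sequence of half-edges $(e_1,f_1,\dots,e_l,f_l)$ in which $f_k\neq e_{k+1}$ belong to the same vertex. Then
$$W_l(e,f)=q^{-(l-1)/2}\sum_{\text{paths from }e\text{ to }f}\ \prod_k\underline M(e_k,f_k).$$
A path is a walk in the multigraph whose edges are the distinct pairs $\{e_k,f_k\}$. Call it *tangled* if this multigraph has two independent cycles. For $m\le\ell=\lfloor\frac1{50}\log_dN\rfloor$, let $\widehat W_m$ be the sum over untangled paths.

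To bound a row sum of $|W_m-\widehat W_m|$, use $|\underline M|\le M+1/(dN)$. Each step then either follows an edge of $G$ or jumps to a uniform half-edge. By (F2), the path can be tangled only if some jump lands at a vertex whose $\ell$-ball contains a cycle or an earlier vertex of the path.

The expected number of $\ell$-balls with a cycle is $O(d^{2\ell})$. So w.h.p. there are at most $d^{3\ell}$ such landing vertices at each step. The row sum is at most $(2q)^\ell\ell d^{3\ell}/N\le N^{-0.9}$. By symmetry, this also bounds the operator norm.

Write $W_l=W_{m_1}KW_{m_2}K\cdots$ with $O(1)$ blocks of length at most $\ell$. Define $\widehat W_l$ by replacing each block with its untangled version. Telescoping gives $\|W_l-\widehat W_l\|\prec N^{-0.9}$. It suffices to prove both claims for $\widehat W_l$.

**Expectation of one term.** Take $2p$ paths, with $p$ fixed. Let their union have $s$ vertices and $a$ edges, with multiplicities $m_e$. Call an edge *consistent* if its two half-edges are distinct and belong to no other edge. Let $a_1$ and $a_2$ count the consistent and inconsistent edges of multiplicity one. We claim that
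$$\Big|\mathbb E\prod\underline M\Big|\le C\,2^{a_2}(dN)^{-a}\big(C\log N/\sqrt N\big)^{a_1}.$$

Any $k$ disjoint pairs belong to the matching with probability $\mathbb EZ^{-k}$, where $Z\sim\chi^2_{dN+1}$. For each edge other than the $a_1$ special ones, write $\underline M_e^{m_e}=x_eM_e+(-dN)^{-m_e}$ with $|x_e|\le1$, and expand. A term with $k$ factors $M_e$ either vanishes or has expectation
$$\mathbb E\big[Z^{-k}(Z^{-1}-(dN)^{-1})^{a_1}\big].$$
By Cauchy–Schwarz and the moments of $Z$, its modulus is at most $2(dN)^{-k-a_1}(C\log N/\sqrt N)^{a_1}$. Summing the expansion proves the claim.

**Counting.** Identify systems of paths that differ by relabeling vertices, or half-edges within a vertex. In both applications below, $g=a-s+2\ge1$.

Mark the $O(1)$ endpoints of blocks. Every unmarked vertex has degree at least two, and $\sum(\deg-2)=2(a-s)$. Suppressing unmarked vertices of degree two therefore leaves a kernel with $O(g)$ edges. Half-edges can coincide only at kernel vertices, so $a_2=O(g)$.

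There are $(\log N)^{O(g)}$ choices for the kernel, its edge lengths and these coincidences. An untangled block is determined, up to two choices, by its endpoints and the set of kernel edges it uses. Hence there are $(\log N)^{O(g)}$ classes.

Each class has at most $N^sd^sq^{2a-s}$ members. Call an edge *heavy* if $m_e\ge3$. Since $\sum m_e=2pl$,
$$a-pl\le\frac{a_1+a_2}2-\frac16\sum_{\rm heavy}m_e .$$
Including the normalization $q^{-p(l-1)}$, a class contributes at most
$$C^gN^{s-a}q^{-\frac16\sum_{\rm heavy}m_e}.$$

**Entries.** Here all paths have the same endpoints. Suppose $j$ of them use only heavy edges, so that $\sum_{\rm heavy}m_e\ge jl$.

Partition the vertices into the connected components $U$ of the heavy edges, including singletons. Let $\chi(U)$ be the number of independent heavy cycles in $U$, and $\deg U$ the number of ends of non-heavy edges in $U$. Then
$$2(a-s)=\sum_U\big(\deg U+2\chi(U)-2\big).$$
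A component containing neither endpoint contributes a nonnegative amount. Indeed, if its degree is one, a walk must turn around inside it, which requires a cycle.

Each of the other $2p-j$ paths has a first exit from the initial component and a last entry into the final one. A non-heavy edge end is used at most twice. These one or two components thus have total degree at least $2p-j$, and so $a-s\ge p-j/2-2$. Summing over classes gives
$$\sum_{e,f}\mathbb E\,\widehat W_l(e,f)^{2p}\le N^3\big(N^{-1/2}+q^{-l/6}\big)^{2p}.$$
Markov's inequality with large $p$ proves the first claim.

**Trace.** The second moment of $\operatorname{tr}(P\widehat W_lP^\top)$ involves two closed paths. Every component of their union contains a cycle, so $a\ge s$. The moment is therefore $(\log N)^{O(1)}$. ∎

Together with (5), and with (F2) for lags up to $R$, the lemma gives
$$T_k(x,y)\prec N^{-1/2}+q^{-k/6},\qquad \sum_{k\le4L}|T_k(x,y)|\le C(d)\quad\text{w.h.p.}\tag{6}$$

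Let $\mu$ be the symmetric law on $[-\pi,\pi]$ under which $2\sqrt q\cos\theta$ has the spectral distribution of the $d$-regular tree. It has a bounded density [21].

Suppose $20r\le R$ and no walk with length in $[1,20r)$ joins $x$ to $y$. Then $W_k(e,f)\prec q^{-3r}$ for all half-edges $e$ at $x$ and $f$ at $y$. For $k<20r$ only the centering term remains, and for larger $k$ the lemma applies. By (5),
$$T_k(x,y)=\mathbf 1_{x=y}\int2\cos k\theta\,d\mu+O_\prec(q^{-3r}).\tag{7}$$

## Appendix B. Two Martingale Estimates

**Lemma B.1.** *Let $\pi$ be a uniform bijection from labels $1,\dots,m$ to $m$ sites. Let $a\in\mathbb R^m$, and let $Y$ be a function on the sites with mean $\bar Y$. Put $\tilde a_v=a_v-\operatorname{mean}(a_{v+1},\dots,a_m)$. Let $\bar Y_v$ be the mean of $Y$ over the $n_v=m-v+1$ sites vacant before label $v$ is placed. Then*
$$\sum_va_vY(\pi v)-\bar Y\sum_va_v=\sum_{v<m}\tilde a_v\big(Y(\pi v)-\bar Y_v\big),\tag{8}$$
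*and $\sum_{v<m}(1-1/n_v)\tilde a_v^2=\|\Pi a\|^2$. The modulus of (8) exceeds $t\|a\|\|Y\|_\infty$ with probability at most $2e^{-t^2/16}$.*

*Proof.* Both identities follow by removing the first label and inducting. The right side of (8) is a martingale, so Azuma's inequality gives the tail bound. ∎

**Lemma B.2.** *Let $X_v$ be a martingale in $\mathbb R^D$ starting at zero, with final value $X$. Suppose its increments have norm at most $D^{-1/2}$ and conditional covariances $\Gamma_v$ with $\sum_v\|\Gamma_v\|\le B$. For symmetric $Q$ with $\|Q\|\le1$, and $0<\eta\le1$,*
$$\mathbb P\Big(\Big|X^\top QX-\sum_v\operatorname{tr}Q\Gamma_v\Big|>\eta D\Big)\le4e^{-c(B)\eta^2D}.$$

*Proof.* Stop when $\|X_v\|^2>(B+1)D$. The stopped martingale $X_v^\top QX_v-\sum_{u\le v}\operatorname{tr}Q\Gamma_u$ has increments $O_B(1)$ and predictable variation $O_B(D)$. By Freedman's inequality [20], its modulus exceeds $\eta D$ with probability at most $2e^{-c\eta^2D}$. Stopping forces the corresponding martingale for $Q=I$ above $D$, so it obeys the same bound. ∎

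## Appendix C. Proof of Theorem 3.1

Normalize so that $b=\Pi b$ and $\|b\|=1$. We replace each large entry of $b$ by many small sources, and then reveal the positions of the sources one at a time.

### Step 1. Splitting the large sources

Put $r_1=\lfloor10^{-7}\log_qN\rfloor$ and $\delta=q^{-r_1/2}$. Call $t$ an *atom* if $|b_t|>\delta$. There are at most $q^{r_1}$ atoms.

Their balls of radius $2R$ contain at most $N^{0.21}$ vertices in total. By a birthday bound, these balls are disjoint trees w.h.p. By exchangeability and Markov's inequality, their non-atom vertices satisfy $\sum b_v^2\le N^{-0.7}$ w.h.p.

Let $h_i$ be the distance from $i$ to the atoms, or infinity if there are none. At scale $r$, call $i$ *near* if $h_i\le r/2$ and *far* if $h_i\ge21r$. For every pair, one of the scales $r\in\{r_1,50r_1,2500r_1\}$ makes each of its nodes near or far. It suffices to treat each scale separately.

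Expose the forest formed by the radius-$r$ balls around the atoms. Each tree has $dq^r$ unexposed boundary half-edges. List them in depth-first order and join consecutive groups of $d$ into $q^r$ new vertices, called *ports*.

Replacing the forest by the ports gives a graph $G'$ on $N'\sim N$ vertices, with at most $q^{2r}$ ports. Given the forest, $G'$ is exactly a configuration model. Primes refer to $G'$.

Define $b^{\rm out}$ to equal $b$ outside the forest and zero at ports. Define $b^{\rm port}$ to equal $q^{-r/2}b_t$ at the ports of atom $t$ and zero elsewhere. Then $\|b^{\rm out}\|^2+\|b^{\rm port}\|^2=1-o(1)$.

For a near node $i$, let $t(i)$ be its atom. Let $s(i,e)$ be its distance to the vertex carrying a boundary half-edge $e$ of its tree. This distance lies in $[r/2,2r]$ and changes at most $r$ times along the list. So it is constant on all but $r$ ports. Let $s(i,p)$ be its value at the first half-edge of port $p$, and set
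$$\zeta=q^{-1/2}e^{-\mathrm i\theta},\qquad c_{ip}=\zeta^{s(i,p)},\qquad \beta_p=b_t\zeta^r\quad(p\text{ a port of }t).$$
Put $c_{ip}=0$ at the ports of other trees.

Let $\phi_\theta$ be the radial eigenfunction of the regular tree with eigenvalue $2\sqrt q\cos\theta$ and $\phi_\theta(0)=1$. For near nodes $i,j$ in the same tree,
$$\langle c_i,c_j\rangle:=\sum_pc_{ip}\overline{c_{jp}}=\phi_\theta(\operatorname{dist}(i,j))+O(rq^{-r/2}).\tag{9}$$
To see this, consider $d^{-1}\sum_e\zeta^{s(i,e)}\bar\zeta^{s(j,e)}$ over the half-edges leaving a finite subtree that contains $i$ and $j$. Since $q|\zeta|^2=1$, enlarging the subtree does not change the sum. It therefore depends only on $\operatorname{dist}(i,j)$. It is an eigenfunction in $j$ and equals one at $j=i$. Grouping into ports causes the stated error.

### Step 2. Comparing the waves

Let $z_k=(KM)^kP^\top b$. Then $Mz_{k-1}=W_kP^\top b$ and $V_kb=q^{-1/2}PMz_{k-1}$. Vertex labels are exchangeable, and the rows of $W_kP^\top$ sum to zero. Lemmas A.1 and B.1 therefore give
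$$\|z_k\|_\infty\prec N^{-1/2}+q^{-k/6}.\tag{10}$$

Let $z'_k$ be the restriction of $z_k$ to the half-edges of $G'$. It satisfies
$$z'_0=P'^\top b^{\rm out}+\omega_0,\qquad z'_k=K'M'z'_{k-1}+\mathbf 1_{k=r}P'^\top b^{\rm port}+\omega_k,$$
where the errors $\omega_k$ are supported on the ports.

For $k\le R$, an amplitude entering or leaving a boundary half-edge is $q^{-k/2}$ times a sum of $b$ over $q^k$ distinct vertices of one $2R$-ball. The atom contributes exactly the displayed term at $k=r$. By Cauchy–Schwarz, the other vertices contribute at most $N^{-0.35}$. For later times we use (10). With $l_0=\lceil3\log_qN\rceil$, this gives
$$\|\omega_k\|_\infty\prec N^{-1/60}\ \text{ for all }k,\qquad \|\omega_k\|_\infty\prec N^{-1/2}\ \text{ for }k\ge l_0 .$$

Since $z_k\perp\mathbf 1$, the mean of $z'_k$ is $O_\prec(q^{2r}/N)$. Projecting the recursion off constants and solving it gives, entrywise,
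$$M'z'_{l-1}=W'_lP'^\top b^{\rm out}+W'_{l-r}P'^\top b^{\rm port}+\sum_{k<l}W'_{l-k}\omega_k+O_\prec(q^{2r}/N).\tag{11}$$

Evaluate (11) at a port or a far node. No walk in $G'$ of length in $[1,20r)$ joins it to a port, so the relevant entries of $W'_{l-k}$ are $O_\prec(q^{-3r})$. If $l\ge2l_0$, each term has $k\ge l_0$ or $l-k\ge l_0$. The sum in (11) is then
$$O_\prec\big(q^{2r}N^{-1/2}(q^{-3r}+N^{-1/60})\big)=O_\prec(q^{-r}N^{-1/2}).$$

For a near node, split each walk at its last entry into the tree:
$$[V_lb]_i=q^{-1/2}\sum_eq^{-s(i,e)/2}\,[Mz_{l-s(i,e)-1}]_e .$$
By (10), replacing $s(i,e)$ with $s(i,p)$ costs $O_\prec(q^{-r/4}N^{-1/2})$. By (9), the weights sum to $O(q^{r/2})$. Substituting (11) thus costs $O_\prec(q^{-r/2}N^{-1/2})$.

Now apply (5), whose terms with $2k>l_0$ are negligible. Taking $L\ge5l_0$, we obtain for $L\le l\le2L$
$$\sqrt{N'}\,u_i(l)=X_i(l)+O_\prec(q^{-r/4}),\tag{12}$$
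where $\psi_l=\sqrt{N'}\,(T'_lb^{\rm out}+T'_{l-r}b^{\rm port})$ and
$$X_i(l)=\begin{cases}\psi_l(i),& i\text{ far},\\[2pt] \sum_pq^{-s(i,p)/2}\,\psi_{l-s(i,p)}(p),& i\text{ near}.\end{cases}$$
The last sum runs over the ports of $t(i)$.

### Step 3. Revealing the labels

Generate $G'$ by drawing a configuration graph on $N'$ *sites* and assigning the vertex labels by an independent uniform bijection $\pi$. Condition on the forest and the site graph.

Index a far node by its site $x_i$, and a near node by its label. There are at most $(2N)^2$ pairs of indices. For each pair, consider
$$X=(X_i(l),X_j(l))_{L\le l\le2L}\in\mathbb R^D,\qquad D=2L+2 .$$
For $g(\theta)=\sum_sg_se^{-\mathrm is\theta}$, write $T_l[g]=\sum_sg_sT'_{l-s}$.

For near $i$, the sum defining $X_i(l)$ contains the diagonal part $\sqrt{N'}\sum_pT_l[c_{ip}\beta_p](\pi p,\pi p)$. Its weights have $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(q^{-r/2})$. Group them by delay, and apply Lemma B.1 with (5), (6) and the trace bound. The diagonal part is $O_\prec(N^{-1/4}+q^{-r/2})$, and we discard it.

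*Ports.* Place the ports first, in a fixed order. Placing $p$ adds $\sqrt{N'}\,Y^p_{i,l}(\pi p)$ to $X_i(l)$, where
$$Y^p_{i,l}=\begin{cases}T_l[\beta_p]e_{x_i},&i\text{ far},\\[2pt] \sum_{p'<p}T_l[c_{ip}\beta_{p'}+c_{ip'}\beta_p]\,e_{\pi p'},&i\text{ near}.\end{cases}$$
These vectors are predictable, and their entries sum to zero. By (6) and Lemma B.1, again grouping by delay, $\sqrt{N'}\|Y^p_{i,l}\|_\infty\prec q^{-r/4}$.

At most $q^{2r}$ sites are occupied at this stage. The conditional mean of an increment is thus $O_\prec(q^{2r}/N)$, and we subtract it. Its conditional covariance equals the Gram matrix of the vectors $Y^p$, up to the same error.

*Other labels.* These add $\sqrt{N'}\sum_vb_v^{\rm out}Y_{i,l}(\pi v)$, where
$$Y_{i,l}=\begin{cases}T'_le_{x_i},&i\text{ far},\\[2pt] \sum_pT_l[c_{ip}]\,e_{\pi p},&i\text{ near}.\end{cases}$$
As before, $\sqrt{N'}\|Y_{i,l}\|_\infty\prec1$. Identity (8) turns this sum into a martingale with increments $O_\prec(\delta)$, up to a mean term $O_\prec(q^{2r}N^{-1/2})$.

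The vacant sites form a uniform subset. Applying Lemma B.1 to the coordinates and their products shows that the conditional covariance at step $v$ is
$$\tilde b_v^2\Big(\operatorname{Gram}(Y)+O_\prec(n_v^{-1/2}+q^{2r}/N)\Big).$$
Since $|\tilde b_v|\le2\delta$, splitting at $n_v=1/\delta$ gives $\sum_v\tilde b_v^2n_v^{-1/2}=O(\delta^{1/2})$. It also gives $\sum_v\tilde b_v^2=\|b^{\rm out}\|^2+o(1)$.

Thus, for some $c>0$, w.h.p. $X$ is within $N^{-c}$ of a martingale whose increments have predictable bounds $N^{-c}$.

### Step 4. The covariances

Suppose the chosen sites do carry far nodes. Let $x$ be the site of a port, and $y$ the site of a port or a far node. By (2), (6) and (7),
$$\langle T_l[g]e_x,T_{l'}[g']e_y\rangle=2\cdot\mathbf 1_{x=y}\int e^{\mathrm i(l-l')\theta}g\,\overline{g'}\,d\mu+O_\prec\big(q^{-3r}|g|_1|g'|_1\big),\tag{13}$$
where $|g|_1=\sum_s|g_s|$.

Each vector $Y^p$ or $Y$ involves at most $q^{2r}$ sites. The squared coefficients, summed over all steps, total $O(1)$. By Cauchy–Schwarz, the errors in (13) therefore total $O_\prec(q^{-r})$.

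For a near node, the main term of its diagonal block is a Toeplitz matrix. Since $\mu$ has bounded density, its norm is at most a constant times the sum of that step's squared coefficients. For a far node, the same bound follows from (2) and (6). The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence
$$\sum_v\|\Gamma_v\|\le B(d),\tag{14}$$
where $B$ does not depend on $\Lambda$.

We now compute the entry of $\sum_v\Gamma_v$ at $((i,l),(j,l'))$, up to $o(1)$. For two far nodes it is $T'_{|l-l'|}(x_i,x_j)$. For one near and one far node it is zero. For two near nodes, use
$$\sum_{p'<p}(c_{ip}\beta_{p'}+c_{ip'}\beta_p)\overline{(c_{jp}\beta_{p'}+c_{jp'}\beta_p)}
=\langle c_i,c_j\rangle\|\beta\|^2+\langle c_i,\beta\rangle\langle\beta,c_j\rangle+O(q^{-r}).$$
Adding the other labels and applying (9), the entry is
$$2\int\cos((l-l')\theta)\Big[\mathbf 1_{t(i)=t(j)}\phi_\theta(\operatorname{dist}(i,j))+b_{t(i)}b_{t(j)}\phi_\theta(h_i)\phi_\theta(h_j)\Big]d\mu .\tag{15}$$

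On the regular tree, let $\mathbf 1_h$ be the indicator of the radius-$h$ sphere about a root, and let $N_h$ be its size. The spherical calculus [21] gives
$$\int f(2\sqrt q\cos\theta)\,\phi_\theta(h)\phi_\theta(h')\,d\mu=\frac{\langle\mathbf 1_h,f(G_{\rm tree})\mathbf 1_{h'}\rangle}{N_hN_{h'}} .$$
In all cases, therefore, the entries at $((i,l),(i,l))$ and $((i,l),(j,l+1))$ are respectively
$$2(1+\epsilon_i)+o(1),\qquad q^{-1/2}(G_{ij}+\epsilon_{ij})+o(1).\tag{16}$$
The corrections vanish when a far node is involved, and otherwise equal
$$\epsilon_i=\frac{b_{t(i)}^2}{N_{h_i}},\qquad \epsilon_{ij}=\frac{b_{t(i)}b_{t(j)}\,\mathbf 1_{|h_i-h_j|=1}}{N_{\min(h_i,h_j)}} .$$

### Step 5. Concentration

For each pair of indices, stop the martingale just before an increment could exceed $D^{-1/2}$ or the running sum in (14) would exceed $B$. This rule is predictable, so Lemma B.2 applies to every stopped martingale.

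Apply it to the three quadratic forms in (3), with a tolerance small in terms of $d$ and $\eta$. For large $\Lambda$, each failure probability is at most $N^{-3}$. A union bound covers all pairs. By Steps 3 and 4, w.h.p. no stopping occurs for any pair whose nodes are each near or far.

Equations (12) and (16) now give $E_i\ge L/N$ and
$$\Big|\mathcal F_{ij}-\frac{G_{ij}+\epsilon_{ij}}{1+\max(\epsilon_i,\epsilon_j)}\Big|\le\eta .\tag{17}$$

Adjacent nodes are either both far or lie at consecutive depths of one tree. In both cases the fraction equals one.

Now take non-adjacent nodes with $\epsilon_{ij}\ne0$. If they lie in the same tree, neither is the atom, so $|\epsilon_{ij}|\le1/d$. If they lie in different trees, then $|\epsilon_{ij}|\le|b_{t(i)}b_{t(j)}|\le1/2$. ∎

## Appendix D. Proof of Theorem 3.4

Given $G$, draw a uniform edge $S_1$ and a uniform non-edge $S_0$, each in random order. Let $m=\lceil\Lambda\log N\rceil$. For $S=(i,j)$ and real polynomials $f,g$ of degree at most $m$, define
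$$Q_S(f,g)=\|f(G)e_i+g(G)e_j\|^2 .$$
The constant eigenvector contributes $(f(d)+g(d))^2/N$ for both pairs.

W.h.p. the radius-$R$ neighborhood of $S_1$ is a tree, and that of $S_0$ consists of two disjoint trees. Expand $f$ and $g$ in the polynomials defining $V_l$. These are orthogonal for the tree, have norms bounded above and below, and have bounded Chebyshev coefficients.

By (2), (5) and Lemma A.1, the centered Gram matrices agree with their tree values up to $O_\prec(N^{-1/60})$. With $\lambda=2\sqrt q\cos\theta$, the tree forms for $S_0$ and $S_1$ are
$$\int(f^2+g^2)\,d\mu\qquad\text{and}\qquad\int\big(f^2+g^2+2fg\lambda/d\big)\,d\mu .$$
Since $2\sqrt q<d$, both $Q_{S_0}$ and $Q_{S_1}$ are positive definite, and their ratio lies in $[1/\kappa,\kappa]$ for some $\kappa(d)$.

For $S_0$, take $\Sigma_x=I$. For $S_1=(i,j)$, define $\Sigma_x$ on the vectors $v=f(G)e_i+g(G)e_j$ by
$$v^\top\Sigma_xv=Q_*(f,g),\qquad Q_*(f,g)=\int(f^2+g^2)\,d\mu+\frac{(f(d)+g(d))^2}N,$$
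and as the identity on their orthogonal complement. Then modify the covariance for $S_0$ by the same rule, so that both pairs realize $Q_*$ exactly. Since $Q_*/Q_{S_0}=1+o(1)$, both spectra lie in $[1/\kappa,\kappa]$ after enlarging $\kappa$. On the exceptional event, use $I$.

The observed lag-$k$ covariances are $\sum_s(A^{s+k}e_x)^\top\Sigma_xA^se_y$ for $x,y\in S$. Terms with $s+k\le m$ agree for the two pairs, and the others sum to $O(\rho^m)$.

Both covariance matrices of $n$ passive samples dominate $I/(4\kappa)$, because both spectral densities do. The two Gaussian laws therefore have total variation distance $O(n\rho^m)$, which is $o(1)$ for large $\Lambda$.

Finally, given $\xi$, the probe only shifts the data. The expected squared norm of the shift, over all nodes and $n$ times, is at most $n\|b\|^2/(1-\rho^2)$. Each observed node is uniform given $G$, so the observed part has expected squared norm $O(n\|b\|^2/N)=o(1)$. It changes either law by $o(1)$ in total variation. By exchangeability, the labels of $S$ have the same distribution in both cases. No test can therefore beat error probability $1/2-o(1)$. ∎
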